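# Subdata Selection with Full-Data Efficiency and Asymptotically Undistorted Residuals under Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsample of distributed big data is often used twice: to approximate the least squares estimator, and to check the model through its residuals. Efficient subsampling rules tend to distort the residuals, while uniform subsampling is inefficient. It is shown that this conflict can be removed asymptotically. Suppose that the dimension and the number of data sources are fixed, that fourth-order moment conditions hold, and that the response has a bounded conditional density with finite Fisher information. As $r\to\infty$ and $n/r\to\infty$, a two-step rule selects $r$ of the $n$ records so that their unweighted least squares estimator is within $o_P(n^{-1/2})$ of the full-data estimator. At the same time, the joint law of their covariates and residuals is within $o(1)$, in total variation, of that of a uniform subsample. The rule does not know the distributions and the linear model may be wrong, but the search cost is exponential in the dimension. The limiting distortion of ordinary rejective sampling is found exactly. Impossibility results are given for zero distortion in finite samples and for errors with a sharp endpoint.

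**Keywords:** Big data, Distributed subsampling, Fisher information, Regression diagnostic, Rejective sampling

## 1. Introduction

When data are too large to be gathered in one place, an analyst may have to work with a small set of records taken from the different locations. Zhang & Wang (2021) pointed out that summary statistics suffice for the least squares coefficients, and that raw records are wanted for regression diagnostics. They derived subsampling probabilities and allocation sizes that are optimal for estimation, drew residual plots from the same subsample, and left the theory of this second use open.

The two uses pull in different directions. Their probabilities are proportional to the absolute residual times the norm of the covariate. With standard normal errors and negligible truncation, the selected errors have a limiting density proportional to $|e|\exp(-e^2/2)$, which has two modes and variance two. A uniform subsample of size $r$ has no such artifact, but its estimator converges only at the rate $r^{-1/2}$. We therefore ask: *how accurate can least squares on a subsample be, if no residual diagnostic can distinguish that subsample from a uniform one?*

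Earlier work treats the two aims separately. For estimation, Wang et al. (2018) and Yu et al. (2022) optimized subsampling probabilities, and Wang et al. (2026) reduced the variance further by stratification. Wang et al. (2019) selected records with extreme covariates. Maalouf et al. (2019) reproduced the full-data fit exactly with a small weighted subset. For model checking, Bischoff & Miller (2006) and Han et al. (2023) chose designs and subsamples that give particular lack-of-fit tests high power. None of these methods aims to preserve the law of the residuals. Burridge (2003) reproduced regression summaries with synthetic records, whereas we use only real ones.

The closest methods are rejective sampling (Fuller, 2009) and rerandomization (Morgan & Rubin, 2012; Wang & Li, 2022), which redraw a sample until it is balanced. Balancing the least squares estimator makes it very accurate, but also affects any diagnostic that is correlated with it. Sarfati & Vilfort (2026) studied the reverse effect, in which screening on a diagnostic distorts an estimator. To our knowledge, neither the size of the residual distortion nor a way to remove it has been given.

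We have three main results. The first two assume a fixed dimension, a fixed number of sources, moment conditions, and a bounded conditional density with finite Fisher information.

First, the total variation distortion of rejective sampling converges to the distance between two normal laws. One has the sandwich covariance and the other has the inverse information as its covariance. In a linear model with errors independent of the covariates, the limit is zero only for normal errors.

Second, a small *random* tilt of the sampling probabilities removes this distortion. The selected records then have the efficiency of the full-data least squares estimator and, asymptotically, the diagnostics of a uniform subsample.

Third, there are two limits to what any rule can do. With covariates in general position and $r\ge p+2$ records in dimension $p$, exactly zero distortion for all normal mixture errors allows no gain over uniform sampling. If the errors have a sufficiently sharp endpoint, vanishing distortion rules out any improvement of the rate $r^{-1/2}$.

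Section 2 defines the distortion and studies rejective selection. Section 3 gives the two-step rule. The impossibility results are in Section 4, examples in Section 5, and open questions in Section 6. The Appendix contains the proofs.

## 2. Balanced Subdata Selection Algorithm

There are $K$ independent data sources. Source $k$ holds $n_k$ independent records $(\mathbf X,Y)$ with law $P_k$, and $n=\sum_k n_k$. The covariate $\mathbf X\in\mathbb R^p$ is random, with first component 1. The laws may differ and the regression functions need not be linear. Locations that share one law can be counted as a single source. We write $E_k$ for expectation under $P_k$ and $\hat{\boldsymbol\beta}_{OLS}$ for the full-data least squares estimator.

A *selection rule* may look at all the data and use extra randomness. It returns an ordered list $S$ of $r$ records. Let $\hat{\boldsymbol\beta}_S$ be the unweighted least squares estimator from $S$, using a generalized inverse if necessary, and put

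$$R(S)=\{(\mathbf X_i,\hat e_i)\}_{i=1}^r,\qquad \hat e_i=Y_i-\mathbf X_i^T\hat{\boldsymbol\beta}_S .$$

Given allocation sizes $r_k$ with sum $r$, a *uniform subsample* $S_0$ consists of $r_k$ independent records from each $P_k$, listed by source. Its law is denoted by $\mathbb P$, and $k(i)$ is the source of position $i$. The *distortion* of a rule is

$$D(S)=\sup_A\big|P\{R(S)\in A\}-P\{R(S_0)\in A\}\big|. \tag{2.1}$$

We call the rule *faithful* if $D(S)\to0$.

Every statistic that is unchanged by $Y_i\mapsto Y_i+\mathbf X_i^T\mathbf b$ is a function of $R(S)$. Examples are plots of residuals against covariates, normal quantile plots, Cook's distances, the Breusch–Pagan test on the covariates, and $F$ tests for added functions of the covariates. Thus $D(S)$ bounds the change in the rejection probability of all such diagnostics at once, including visual ones.

Throughout, we set

$$M=\lfloor (n/r)^{1/2}\rfloor,\qquad G=2p+1,\qquad \tau=r/n. \tag{2.2}$$

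Algorithm 1 combines rejective sampling with sampling importance resampling (Rubin, 1987). It takes functions $h_1,\dots,h_K$ as input.

---

**Algorithm 1** Balanced Selection with a Tilt

- *Candidates.* Without looking at the data, set aside $M$ disjoint uniform subsamples. Call the remaining records the reference set. From its summary statistics, compute its least squares estimator $\tilde{\boldsymbol\beta}$ and its average $\tilde{\boldsymbol\Gamma}$ of $\mathbf X\mathbf X^T$.

- *Combination.* Divide the positions $1,\dots,r$ into $G$ blocks, each with $\lfloor r_k/G\rfloor$ or $\lceil r_k/G\rceil$ positions of source $k$. For $\mathbf j\in\{1,\dots,M\}^G$, form $S_{\mathbf j}$ by filling block $g$ from candidate $j_g$.

- *Balance.* A block is *regular* if its average of $\mathbf X\mathbf X^T$ lies between $\tilde{\boldsymbol\Gamma}/2$ and $2\tilde{\boldsymbol\Gamma}$ in the Loewner order. A list $S_{\mathbf j}$ is *admissible* if all its blocks are regular and $\sqrt r\,\|\hat{\boldsymbol\beta}_{S_{\mathbf j}}-\tilde{\boldsymbol\beta}\|\le\tau$.

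- *Selection.* Choose an admissible list with probability proportional to $\exp\{\sum_{i=1}^r h_{k(i)}(\mathbf X_i,Y_i)\}$. If there is none, return the first candidate.

---

The central unit needs only the block totals of $\mathbf X\mathbf X^T$, $\mathbf XY$ and $h_k$ to make this choice. It then requests the $r$ selected records. We use the following conditions.

**Condition (C.1).** The quantities $p$, $K$ and $P_k$ are fixed. Moreover, $r\to\infty$, $n/r\to\infty$, $n_k/n\to\omega_k>0$, and $r_k=rn_k/n+O(1)$.

**Condition (C.2).** $E_k\|\mathbf X\|^4<\infty$, $E_k(Y^2\|\mathbf X\|^2)<\infty$, and $\boldsymbol\Gamma=\sum_k\omega_kE_k(\mathbf X\mathbf X^T)$ is positive definite.

**Condition (C.3).** Under $P_k$, the response has a conditional density $f_k(y\mid\mathbf x)\le B<\infty$ that is absolutely continuous in $y$. The score $\boldsymbol\psi_k(\mathbf x,y)=-\mathbf x\,\partial_yf_k(y\mid \mathbf x)/f_k(y\mid\mathbf x)$ satisfies $E_k\|\boldsymbol\psi_k\|^2<\infty$.

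Let $\boldsymbol\beta=\boldsymbol\Gamma^{-1}\sum_k\omega_kE_k(\mathbf XY)$ and $e=Y-\mathbf X^T\boldsymbol\beta$. The sandwich covariance and the information matrix are

$$\mathbf V=\boldsymbol\Gamma^{-1}\Big\{\sum_k\omega_k\mathrm{Cov}_k(\mathbf Xe)\Big\}\boldsymbol\Gamma^{-1},\qquad \mathbf J=\sum_k\omega_kE_k(\boldsymbol\psi_k\boldsymbol\psi_k^T). \tag{2.3}$$

Both are positive definite under these conditions.

With $h_k=0$, Algorithm 1 is asymptotically equivalent to drawing uniform subsamples until one is admissible (Lemma 5). Our first theorem gives the distortion of this ordinary rejective sampling.

**Theorem 1.** *Under Conditions (C.1)–(C.3), Algorithm 1 with $h_k=0$ satisfies $\sqrt n(\hat{\boldsymbol\beta}_S-\hat{\boldsymbol\beta}_{OLS})\xrightarrow{P}\mathbf 0$ and*

$$D(S)\longrightarrow d_{TV}\{N(\mathbf 0,\mathbf V),\,N(\mathbf 0,\mathbf J^{-1})\}. \tag{2.4}$$

**Remark 1.** Suppose that all sources share a linear model whose errors are independent of $\mathbf X$, with variance $\sigma^2$ and Fisher information $\mathcal I$. Then $\mathbf V=\sigma^2\mathcal I\,\mathbf J^{-1}$. By the information inequality, the limit in (2.4) is zero only for normal errors. That case reflects the classical independence of the estimator and the residuals.

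## 3. Faithful Subsampling Criterion

The idea behind the correction is as follows. Take a uniform subsample and subtract its own estimation error from its responses, that is, replace $Y_i$ by $Y_i-\mathbf X_i^T(\hat{\boldsymbol\beta}_{S_0}-\tilde{\boldsymbol\beta})$. The residuals do not change and the estimator becomes $\tilde{\boldsymbol\beta}$. The result is a balanced sample from a population shifted by $\mathbf X^T\mathbf u/\sqrt r$, where $\mathbf u$ is approximately $N(\mathbf 0,\mathbf V)$. Rejective sampling misses this random shift.

Real records cannot be shifted. However, a shift of this size can be imitated by tilting the sampling probabilities in the direction of the score. The proof makes this precise by integrating over the shifts, as in Pitman (1939).

As in adaptive estimation (Bickel, 1982), the score need only be estimated consistently. We use the integration-by-parts criterion of Cox (1985) and Hyvärinen (2005). Fix a sequence $\mathbf q_1=\mathbf 0,\mathbf q_2,\dots$ of smooth, compactly supported maps from $\mathbb R^{p+1}$ to $\mathbb R^p$ that is uniformly dense among the continuous, compactly supported maps. Put

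$$\ell_j(\mathbf x,y)=\|\mathbf q_j\|^2-2\mathbf x^T\partial_y\mathbf q_j,\qquad \mathcal J_r=\Big\{j\le r:\ \sup\big(\|\mathbf q_j\|^2+2|\mathbf x^T\partial_y\mathbf q_j|\big)\le r^{1/4}\Big\}.$$

---

**Algorithm 2** Two-Step Strategy with a Random Tilt

*Step 1.*

- Take a pilot of $r_k$ records from the reference set of each source $k$.
- Let $\hat{\boldsymbol\psi}_k=\mathbf q_j$, where $j\in\mathcal J_r$ minimizes the average of $\ell_j$ over the pilot records of source $k$.
- Let $\hat{\mathbf V}$ be the sample version of $\mathbf V$ in (2.3), computed from the covariates and residuals of the pooled pilot.

*Step 2.*

- Draw one vector $\mathbf u\sim N(\mathbf 0,\hat{\mathbf V})$ and send it to all sources.
- Run Algorithm 1 with $h_k=\mathbf u^T\hat{\boldsymbol\psi}_k/\sqrt r$.

---

**Theorem 2.** *Under Conditions (C.1)–(C.3), the output of Algorithm 2 satisfies*

$$\sqrt n\,(\hat{\boldsymbol\beta}_S-\hat{\boldsymbol\beta}_{OLS})\xrightarrow{P}\mathbf 0\qquad\text{and}\qquad D(S)\to0. \tag{3.1}$$

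*Both conclusions remain true if every response, in the data and in $S_0$, is replaced by $Y+m_n(\mathbf X)$, where $E_k\{m_n(\mathbf X)^2\|\mathbf X\|^2\}\to0$ for each $k$.*

**Remark 2.** The second statement covers local departures in the regression function that shrink at any rate. Hence every test based on $R(S)$ has the same asymptotic size, and the same local power against these departures, as on a uniform subsample.

**Remark 3.** The sample version of $\mathbf V$ computed from $S$ is a function of $R(S)$. It is consistent for a uniform subsample, so by (3.1) it is consistent for $S$. The selected records, their source labels and the number $n$ therefore give asymptotically valid confidence intervals of full-data length. Their target is the population least squares coefficient with source weights $n_k/n$.

## 4. Limits of Faithful Subsampling

In this section all sources share the model

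$$Y=\mathbf X^T\boldsymbol\beta+\epsilon,\qquad \epsilon\text{ independent of }\mathbf X,\quad E(\epsilon)=0, \tag{4.1}$$

and $\epsilon$ has a density. The results apply to every selection rule, whatever its computing cost. The first shows that the limit $D(S)\to0$ in Theorem 2 cannot be replaced by equality.

**Theorem 3.** *Fix $n\ge r\ge p+2$ and a covariate law under which $p$ independent copies of $\mathbf X$ are almost surely linearly independent. Suppose that a rule has $D(S)=0$ for every $\boldsymbol\beta$ and every centered finite normal mixture law of $\epsilon$. Then, in each of these models, $S$ has the same law as $S_0$. In particular, $\hat{\boldsymbol\beta}_S$ has the same law as $\hat{\boldsymbol\beta}_{S_0}$.*

The second shows that Condition (C.3) cannot simply be dropped, even for rules that know the distribution.

**Theorem 4.** *Assume (4.1) and Conditions (C.1) and (C.2). Put $\boldsymbol\Delta_S=\sqrt r(\hat{\boldsymbol\beta}_S-\hat{\boldsymbol\beta}_{OLS})$.*

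*(a) Suppose that $\epsilon\le b$ almost surely and $P(\epsilon>b-t)\ge ct^2$ for some $c>0$ and all small $t>0$, or that the same holds for $-\epsilon$. Then $\boldsymbol\Delta_S\xrightarrow{P}\mathbf 0$ implies $\liminf D(S)>0$.*

*(b) Suppose that $a\le\epsilon\le b$ almost surely, and that both $t^{-2}P(\epsilon>b-t)$ and $t^{-2}P(\epsilon<a+t)$ tend to infinity as $t\downarrow0$. Then every faithful rule satisfies $\boldsymbol\Delta_S\xrightarrow{d}N(\mathbf 0,\mathbf V)$, as uniform subsampling does. Moreover, $\boldsymbol\Delta_S\xrightarrow{P}\mathbf 0$ implies $D(S)\to1$.*

## 5. Examples

Assume (4.1) and Conditions (C.1) and (C.2). If (C.3) holds and $\gamma=\sigma^2\mathcal I>1$, the limit in (2.4) equals

$$F_p\Big(\frac{p\gamma\log\gamma}{\gamma-1}\Big)-F_p\Big(\frac{p\log\gamma}{\gamma-1}\Big),$$

where $F_p$ is the $\chi^2_p$ distribution function. Laplace errors have $\gamma=2$. The limiting distortion of rejective sampling is then about 0.4 for $p=5$ and about 0.9 for $p=50$, while that of Algorithm 2 is zero.

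Next let the error density be proportional to $(1-y^2)^{\alpha-1}$ on $[-1,1]$. Condition (C.3) holds when $\alpha>2$, and the endpoint probabilities are of order $t^\alpha$. Theorems 2 and 4 give a sharp threshold.

| Exponent | What a faithful rule can achieve |
|---|---|
| $\alpha>2$ | $\hat{\boldsymbol\beta}_S-\hat{\boldsymbol\beta}_{OLS}=o_P(n^{-1/2})$ |
| $\alpha=2$ | An error of $o_P(r^{-1/2})$ is impossible |
| $0<\alpha<2$ | Only the limit law of uniform subsampling |

The same exponent separates regular from nonregular location estimation (Ibragimov & Has'minskii, 1981). A sharp endpoint makes estimation easier, but it hinders selection because the residuals then reveal the estimation error.

## 6. Concluding Remarks

Under Conditions (C.1)–(C.3), one small unweighted data set can reproduce the full-data least squares fit to first order and still behave as a uniform subsample in every residual diagnostic. Balance provides the accuracy, and a random score tilt restores the variability that balance removes from the residuals.

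The result concerns what a subsample can contain, and it does not save computing time. Algorithm 2 uses summary statistics from nearly all records and examines up to $(n/r)^{p+1/2}$ combinations. Three questions remain. First, we do not know whether a faithful and efficient rule can run in time polynomial in $p$. Second, our limits are for fixed laws and the stated perturbations, and give no finite-sample bound on $D(S)$. Third, we have not determined what is possible for all laws outside Condition (C.3), such as densities with interior jumps.

## 7. Appendix

We write $\|\cdot\|_1$ for the total variation norm of a signed measure and $\varphi_{\mathbf V}$ for the $N(\mathbf 0,\mathbf V)$ density. Constants $C$ do not depend on $n$ or $\mathbf u$, while $C_{\mathbf u}$ may depend on $\mathbf u$. Inequalities are asserted for large $n$. Conditions (C.1)–(C.3) are assumed until the end of the proof of Theorem 2.

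Let $\boldsymbol\beta_n$ be defined as $\boldsymbol\beta$ with the weights $n_k/n$ in place of $\omega_k$, and put

$$\mathbf T(S)=\sqrt r(\hat{\boldsymbol\beta}_S-\boldsymbol\beta_n),\qquad \mathbf t_0=\sqrt r(\tilde{\boldsymbol\beta}-\boldsymbol\beta_n).$$

The vectors $\mathbf X(Y-\mathbf X^T\boldsymbol\beta_n)$ converge to $\mathbf Xe$ in $L^2(P_k)$. Their total has mean zero over the full data and mean $O(1)$ over a uniform subsample. Over all candidates it has mean $O(M)=o(\sqrt n)$ and variance $O(Mr)=o(n)$. The law of large numbers and the central limit theorem therefore give

$$\mathbf T(S_0)\xrightarrow{d}N(\mathbf 0,\mathbf V),\quad \sqrt n(\hat{\boldsymbol\beta}_{OLS}-\boldsymbol\beta_n)\xrightarrow{d}N(\mathbf 0,\mathbf V),\quad \sqrt n(\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}_{OLS})\xrightarrow{P}\mathbf 0. \tag{A.1}$$

Likewise $\mathbf t_0\to\mathbf 0$, $\tilde{\boldsymbol\Gamma}\to\boldsymbol\Gamma$ and $\hat{\mathbf V}\to\mathbf V$ in probability.

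**Lemma 1.** *For each $k$, in probability,*

$$\int\|\hat{\boldsymbol\psi}_k-\boldsymbol\psi_k\|^2dP_k\to0,\qquad r^{-1/2}\sup\|\hat{\boldsymbol\psi}_k\|\to0. \tag{A.2}$$

**Proof.** Integration by parts in $y$ gives $E_k\ell_j=E_k\|\mathbf q_j-\boldsymbol\psi_k\|^2-E_k\|\boldsymbol\psi_k\|^2$. By Hoeffding's inequality and a union bound, the pilot averages differ from these means by $O_P\{r^{-1/4}(\log r)^{1/2}\}$, uniformly in $j\in\mathcal J_r$. Each fixed $j$ eventually belongs to $\mathcal J_r$, and the $\mathbf q_j$ are dense in $L^2(P_k)$. This proves the first claim. The second follows from $\sup\|\hat{\boldsymbol\psi}_k\|\le r^{1/8}$. □

Choose $\delta_n\to0$ so slowly that the following event $\Omega_n$ has probability tending to one: $\|\mathbf t_0\|$, $\|\tilde{\boldsymbol\Gamma}-\boldsymbol\Gamma\|$, $\|\hat{\mathbf V}-\mathbf V\|$ and the quantities in (A.2) are all at most $\delta_n$. This event is determined by the reference set, which is independent of the candidates.

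In Lemmas 2–5 we condition on an arbitrary sequence of reference sets in $\Omega_n$. The limits are therefore uniform on $\Omega_n$. These lemmas use no property of $\hat{\boldsymbol\psi}_k$ other than (A.2).

Let $\mathbb P_{\mathbf u}$ be the law of $S_0$ after $\mathbf X_i^T\mathbf u/\sqrt r$ is added to each response. Define the tilted law $\mathbb Q_{\mathbf u}=\Lambda_{\mathbf u}\mathbb P$ by

$$\Lambda_{\mathbf u}=\prod_{i=1}^r\lambda_{k(i)}(\mathbf X_i,Y_i),\qquad \lambda_k=\frac{\exp(h_k)}{E_k\exp(h_k)},\qquad h_k=\frac{\mathbf u^T\hat{\boldsymbol\psi}_k}{\sqrt r}.$$

**Lemma 2.** *We have $\|\mathbb P_{\mathbf u}-\mathbb P_{\mathbf v}\|_1\le C\|\mathbf u-\mathbf v\|$. For fixed $\mathbf u$, we have $\|\mathbb P_{\mathbf u}-\mathbb Q_{\mathbf u}\|_1\to0$ and $E_k\lambda_k^2\le1+C_{\mathbf u}/r$.*

**Proof.** Fix $k$ and let $\xi=f_k^{1/2}$. For almost every $\mathbf x$, this function is locally absolutely continuous in $y$, with $-\mathbf x\,\partial_y\xi=\boldsymbol\psi_k\xi/2$. To see this, differentiate $(f_k+\eta)^{1/2}$ and let $\eta\downarrow0$. With $\theta=\mathbf x^T\mathbf u/\sqrt r$ and $\xi_{\mathbf u}(y\mid \mathbf x)=\xi(y-\theta\mid\mathbf x)$, we have

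$$\xi_{\mathbf u}-\xi=-\theta\int_0^1\partial_y\xi(y-s\theta\mid\mathbf x)\,ds .$$

Take $L^2$ norms with respect to the covariate law times Lebesgue measure. Translation invariance gives $\|\xi_{\mathbf u}-\xi_{\mathbf v}\|_2\le C\|\mathbf u-\mathbf v\|/\sqrt r$. Continuity of translation in $L^2(dy)$ and dominated convergence in $\mathbf x$ give

$$\sqrt r(\xi_{\mathbf u}-\xi)\to\mathbf u^T\boldsymbol\psi_k\,\xi/2\quad\text{in }L^2.$$

By (A.2) and $E_k\boldsymbol\psi_k=\mathbf 0$, we have $\sup|h_k|\to0$, $E_kh_k^2=O(1/r)$ and $E_kh_k=o(r^{-1/2})$. Expanding the exponential gives $E_k\lambda_k^2=1+O(1/r)$ and

$$\sqrt r(\lambda_k^{1/2}-1)\to\mathbf u^T\boldsymbol\psi_k/2\quad\text{in }L^2(P_k).$$

Hence $\|\xi_{\mathbf u}-\lambda_k^{1/2}\xi\|_2=o(r^{-1/2})$. Finally, if the factors of two product laws have Hellinger distances $H_i$, the laws differ by at most $2(\sum_iH_i^2)^{1/2}$ in $\|\cdot\|_1$. This gives both statements about the product laws. □

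Let $v_\tau$ be the volume of a ball of radius $\tau$ in $\mathbb R^p$. Let $\mathcal E$ be the event that all blocks are regular, and put

$$\kappa(S)=v_\tau^{-1}\,1_{\mathcal E}\,1\{\|\mathbf T(S)-\mathbf t_0\|\le\tau\}.$$

Thus $\kappa(S)>0$ exactly when $S$ is admissible. Call a law of $S$ *bounded* if its records are independent and their conditional response densities are at most $2B$. The laws $\mathbb P_{\mathbf u}$ are bounded. For large $n$ so are the laws $\mathbb Q_{\mathbf u}$, uniformly for $\mathbf u$ in a compact set.

**Lemma 3.** *Under a bounded law, the integral of $\kappa$ over any one block is at most $C$, whatever the values of the other blocks. For two bounded laws $\mathbb Q$ and $\mathbb Q'$,*

$$\|\kappa\mathbb Q-\kappa\mathbb Q'\|_1\le C\|\mathbb Q-\mathbb Q'\|_1. \tag{A.3}$$

**Proof.** We use Theorem 1.1 of Rudelson & Vershynin (2015). It states that if a random vector has independent coordinates with densities at most $B'$, then its orthogonal projection on any $p$-dimensional subspace has density at most $(C_0B')^p$, where $C_0$ is an absolute constant.

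Condition on the other blocks and on the design matrix $\mathbf D_g$ of block $g$. We may assume $\mathcal E$, since otherwise $\kappa=0$. Let $\mathbf A_g=\mathbf D_g^T\mathbf D_g$ and $\mathbf A=\sum_l\mathbf A_l$, and let $\mathbf Y_g$ be the response vector of block $g$. Up to an additive constant,

$$\mathbf T=\sqrt r\,\mathbf A^{-1}\mathbf A_g^{1/2}\mathbf U,\qquad \mathbf U=\mathbf A_g^{-1/2}\mathbf D_g^T\mathbf Y_g .$$

The vector $\mathbf U$ gives the coordinates of such a projection in an orthonormal basis. The conditional density of $\mathbf T$ is therefore at most

$$(2C_0B)^p\,r^{-p/2}\det(\mathbf A)\det(\mathbf A_g)^{-1/2}\le C,$$

by regularity of the blocks. This proves the first claim.

For (A.3), change $\mathbb Q$ into $\mathbb Q'$ one block at a time. In the term where block $g$ changes, first integrate $\kappa$ over a different block, which exists because $G\ge2$. That term has norm at most $C$ times the distance between the two laws of block $g$, and hence at most $C\|\mathbb Q-\mathbb Q'\|_1$. □

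Define

$$a_n(\mathbf u)=\int\kappa\,d\mathbb P_{\mathbf u},\qquad b_n(\mathbf u)=\int\kappa\,d\mathbb Q_{\mathbf u},\qquad \nu=\int_{\mathbb R^p}\kappa\mathbb P_{\mathbf u}\,d\mathbf u .$$

**Lemma 4.** *The image of $\nu$ under $R$ is within $o(1)$ of the law of $R(S_0)$ in $\|\cdot\|_1$. Moreover, $\int a_n\to1$, and both $a_n(\mathbf u)$ and $b_n(\mathbf u)$ converge to $\varphi_{\mathbf V}(\mathbf u)$ for every $\mathbf u$.*

**Proof.** A shift by $\mathbf u$ leaves $R$ and $\mathcal E$ unchanged, and on $\mathcal E$ it adds $\mathbf u$ to $\mathbf T$. For a measurable set $A$, Fubini's theorem gives

$$\nu(R\in A)=E_{\mathbb P}\Big[1_{\mathcal E}1\{R\in A\}\int v_\tau^{-1}1\{\|\mathbf T+\mathbf u-\mathbf t_0\|\le\tau\}\,d\mathbf u\Big]=\mathbb P(\mathcal E,\,R\in A).$$

Since $\mathbb P(\mathcal E)\to1$, the first two claims follow.

The function $a_n$ is the density, restricted to $\mathcal E$, of $\mathbf t_0-\mathbf T(S_0)$ plus an independent vector that is uniform on the ball of radius $\tau$. By (A.1), the measure $a_n(\mathbf u)\,d\mathbf u$ converges weakly to $N(\mathbf 0,\mathbf V)$. Lemma 2 and (A.3) give $|a_n(\mathbf u)-a_n(\mathbf v)|\le C\|\mathbf u-\mathbf v\|$. Averaging over a small ball around $\mathbf u$ and then shrinking the ball proves pointwise convergence. The same two results give $b_n(\mathbf u)-a_n(\mathbf u)\to0$. □

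**Lemma 5.** *Fix $\mathbf u$. Let $\mathcal L_{\mathbf u}$ be the law of the output of Algorithm 1 with $h_k=\mathbf u^T\hat{\boldsymbol\psi}_k/\sqrt r$, and let $\mu_{\mathbf u}=\kappa\mathbb Q_{\mathbf u}/b_n(\mathbf u)$. Then $\|\mathcal L_{\mathbf u}-\mu_{\mathbf u}\|_1\to0$, and an admissible list exists with probability tending to one.*

**Proof.** Put $w=\kappa\Lambda_{\mathbf u}/b_n(\mathbf u)$ and $W=M^{-G}\sum_{\mathbf j}w(S_{\mathbf j})$. Each $S_{\mathbf j}$ has law $\mathbb P$, so $EW=1$.

Consider the pairs $(\mathbf j,\mathbf j')$ that agree exactly on a set $A$ of blocks. Their proportion is at most $M^{-|A|}$. The covariance of their weights is zero if $A$ is empty, and otherwise it is at most $E[\{E(w\mid\text{blocks in }A)\}^2]$.

If $A$ omits a block, Lemma 3 bounds this conditional mean by $C_{\mathbf u}$ times the product of the factors $\lambda_{k(i)}$ over the positions in $A$. Its second moment is at most $C_{\mathbf u}$ by Lemma 2. If $A$ contains all blocks, we use $\kappa\le v_\tau^{-1}$ and $\Lambda_{\mathbf u}^2\mathbb P=(E\Lambda_{\mathbf u}^2)\mathbb Q_{2\mathbf u}$. Lemmas 2 and 3 then give $Ew^2\le C_{\mathbf u}\tau^{-p}$. By (2.2),

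$$\mathrm{Var}(W)\le C_{\mathbf u}(M^{-1}+\tau^{-p}M^{-G})\le C_{\mathbf u}(r/n)^{1/2}\to0 .$$

In particular, $P(W=0)\to0$.

For a set $F$ of lists, let $\pi_F\in[0,1]$ be the probability, given the candidates, that the output lies in $F$. Then

$$W\pi_F=M^{-G}\sum_{\mathbf j}w(S_{\mathbf j})1\{S_{\mathbf j}\in F\},$$

including when $W=0$. The right side has mean $\mu_{\mathbf u}(F)$. Hence $|\mathcal L_{\mathbf u}(F)-\mu_{\mathbf u}(F)|\le E|W-1|\to0$, uniformly in $F$. □

**Proof of Theorem 1.** An admissible list satisfies $\sqrt n\|\hat{\boldsymbol\beta}_S-\tilde{\boldsymbol\beta}\|\le(r/n)^{1/2}$. The first assertion follows from Lemma 5 and (A.1).

By Lemma 5, we may replace the output law by $\mu_{\mathbf 0}=\kappa\mathbb P/a_n(\mathbf 0)$. The algorithm does not use a score estimate here. We may therefore take $\hat{\boldsymbol\psi}_k$ in Lemmas 2–4 to be a deterministic sequence of smooth functions satisfying (A.2). We let it approach $\boldsymbol\psi_k$ so slowly that $(\tau+\delta_n)\sup\|\partial_y\hat{\boldsymbol\psi}_k\|\to0$. Put

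$$\mathbf Z=r^{-1/2}\sum_{i=1}^r\{\hat{\boldsymbol\psi}_{k(i)}(\mathbf X_i,Y_i)-E_{k(i)}\hat{\boldsymbol\psi}_{k(i)}\}.$$

A second-order expansion of the normalizing constants gives $\Lambda_{\mathbf u}=\exp\{\mathbf u^T\mathbf Z-c_n(\mathbf u)\}$, where $c_n(\mathbf u)\to\mathbf u^T\mathbf J\mathbf u/2$ uniformly on compact sets. By Lemma 4,

$$\int \exp(\mathbf u^T\mathbf Z)\,d\mu_{\mathbf 0}=\exp\{c_n(\mathbf u)\}\frac{b_n(\mathbf u)}{a_n(\mathbf 0)}\to\exp\{\mathbf u^T(\mathbf J-\mathbf V^{-1})\mathbf u/2\}.$$

Log moment generating functions are convex, so $\mathbf J-\mathbf V^{-1}$ is nonnegative definite. Thus, under $\mu_{\mathbf 0}$, the vector $\mathbf Z$ converges in law to $\mathbf Z_\infty\sim N(\mathbf 0,\mathbf J-\mathbf V^{-1})$.

Define $\mathbf Z^\circ$ as $\mathbf Z$ with $Y_i$ replaced by $\mathbf X_i^T\boldsymbol\beta_n+\hat e_i=Y_i-\mathbf X_i^T\mathbf T/\sqrt r$. This is a function of $R$ alone. On $\{\kappa>0\}$ we have $\|\mathbf T\|\le\tau+\delta_n$ and $r^{-1}\sum_i\|\mathbf X_i\|\le C$. Hence $\mathbf Z-\mathbf Z^\circ\to\mathbf 0$ uniformly on that set.

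For $L>0$, let

$$H_L(\mathbf z)=\varphi_{\mathbf V}(\mathbf 0)\int_{\|\mathbf u\|\le L}\exp(\mathbf u^T\mathbf z-\mathbf u^T\mathbf J\mathbf u/2)\,d\mathbf u,\qquad \eta_L=\int_{\|\mathbf u\|>L}\varphi_{\mathbf V}(\mathbf u)\,d\mathbf u .$$

The part of $\nu$ coming from $\|\mathbf u\|>L$ has mass tending to $\eta_L$, by Lemma 4 and Scheffé's lemma. In the remaining part, Lemmas 2 and 3 and bounded convergence allow us to replace $\mathbb P_{\mathbf u}$ by $\mathbb Q_{\mathbf u}$. The resulting measure has bounded mass. Its density with respect to $\mu_{\mathbf 0}$ is

$$a_n(\mathbf 0)\int_{\|\mathbf u\|\le L}\Lambda_{\mathbf u}\,d\mathbf u=\{1+o(1)\}H_L(\mathbf Z^\circ),$$

uniformly on $\{\kappa>0\}$. Therefore

$$\limsup\|\nu-H_L(\mathbf Z^\circ)\mu_{\mathbf 0}\|_1\le\eta_L. \tag{A.4}$$

The function $\mathbf Z^\circ$ does not depend on the reference set. So (A.4) and the limit law of $\mathbf Z^\circ$ persist when $\nu$ and $\mu_{\mathbf 0}$ are averaged over reference sets in $\Omega_n$. Now take images under $R$ and apply Lemma 4. Since $(1-H_L)_+$ is bounded and continuous,

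$$\limsup\big|D(S)-E\{1-H_L(\mathbf Z_\infty)\}_+\big|\le\eta_L .$$

Letting $L\to\infty$ gives $D(S)\to E\{1-H(\mathbf Z_\infty)\}_+$, where $H(\mathbf z)=\det(\mathbf V\mathbf J)^{-1/2}\exp(\mathbf z^T\mathbf J^{-1}\mathbf z/2)$.

Let $\gamma_1,\dots,\gamma_p$ be the eigenvalues of $\mathbf J^{1/2}\mathbf V\mathbf J^{1/2}$, and let $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I)$. Then $H(\mathbf Z_\infty)$ has the law of

$$\prod_{j=1}^p\gamma_j^{-1/2}\exp\{(1-\gamma_j^{-1})\zeta_j^2/2\}.$$

This is the likelihood ratio of $N\{\mathbf 0,\mathrm{diag}(\gamma_j)\}$ to $N(\mathbf 0,\mathbf I)$, evaluated at $\boldsymbol\zeta$. The limit of $D(S)$ is thus the total variation distance between these two laws. A linear change of variables gives (2.4). □

**Proof of Theorem 2.** Admissibility does not involve the tilt, so the first assertion follows as in Theorem 1.

Given the reference set, the output has law $\int\varphi_{\hat{\mathbf V}}(\mathbf u)\mathcal L_{\mathbf u}\,d\mathbf u$. Its distance from $\nu$ is at most

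$$\int\|\varphi_{\hat{\mathbf V}}(\mathbf u)\mathcal L_{\mathbf u}-\kappa\mathbb P_{\mathbf u}\|_1\,d\mathbf u. \tag{A.5}$$

For fixed $\mathbf u$, the integrand is at most

$$\varphi_{\hat{\mathbf V}}(\mathbf u)\|\mathcal L_{\mathbf u}-\mu_{\mathbf u}\|_1+|\varphi_{\hat{\mathbf V}}(\mathbf u)-b_n(\mathbf u)|+\|\kappa\mathbb Q_{\mathbf u}-\kappa\mathbb P_{\mathbf u}\|_1,$$

which tends to zero by Lemmas 2–5. The integrand is also bounded by $\varphi_{\hat{\mathbf V}}+a_n$. This bound converges pointwise to $2\varphi_{\mathbf V}$, and its integral converges to 2. By the generalized dominated convergence theorem, (A.5) tends to zero.

By Lemma 4, the conditional law of $R(S)$ is then within $o(1)$ of the law of $R(S_0)$, uniformly on $\Omega_n$. Averaging over the reference set gives $D(S)\to0$.

It remains to treat the responses $Y+m_n(\mathbf X)$. Define $\boldsymbol\beta_n$ from the perturbed laws. Then $\boldsymbol\beta_n\to\boldsymbol\beta$, and $\mathbf X\{Y+m_n(\mathbf X)-\mathbf X^T\boldsymbol\beta_n\}\to\mathbf Xe$ in $L^2(P_k)$. So (A.1) and the consistency of $\hat{\mathbf V}$ hold with the same $\mathbf V$.

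Each conditional density is only translated. The score becomes $\boldsymbol\psi_k(\mathbf x,y-m_n(\mathbf x))$, while $B$, $\mathbf J$ and the $L^2$ remainders for $\xi_{\mathbf u}$ in Lemma 2 are unchanged. Each $\mathbf q_j$ is Lipschitz, so

$$E_k\|\mathbf q_j(\mathbf X,Y+m_n(\mathbf X))-\boldsymbol\psi_k(\mathbf X,Y)\|^2\to E_k\|\mathbf q_j-\boldsymbol\psi_k\|^2.$$

Hence Lemma 1 holds for the perturbed law and its score. These are the only properties of the laws used above, so the same proof applies. □

**Proof of Theorem 3.** Fix $\boldsymbol\beta$. A nonzero error mean can be absorbed into the intercept, so $D(S)=0$ for all finite normal mixtures. These are $L^1$-dense among densities, and both laws in (2.1) depend continuously on the error density in total variation. Thus $D(S)=0$ for every error density. Almost surely $S$ repeats no record, because a repeated pair $(\mathbf X_i,\hat e_i)$ has probability zero under $\mathbb P$.

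Take $S_0$ to be the first $r$ records, and let $\mathbf O$ be the vector of order statistics of all $n$ errors. With $\boldsymbol\beta$ and the covariate law fixed, $\mathbf O$ is sufficient for the error density. It is also complete for the family of all densities (Lehmann & Romano, 2005, Example 4.3.4). For each measurable $A$, the function

$$P\{R(S)\in A\mid\mathbf O\}-P\{R(S_0)\in A\mid\mathbf O\}$$

has mean zero under every density, so it vanishes almost surely. Hence $(R(S),\mathbf O)$ and $(R(S_0),\mathbf O)$ have the same law.

We now show that $(R,\mathbf O)$ almost surely determines the records, simultaneously for all lists of distinct indices. Let $\mathbf D$ and $\hat{\mathbf e}$ be the design matrix and residual vector of such a list. Its error vector is $\boldsymbol\Pi\mathbf O$, where the matrix $\boldsymbol\Pi$ selects $r$ distinct coordinates. It satisfies $\boldsymbol\Pi\mathbf O-\hat{\mathbf e}\in\mathrm{col}(\mathbf D)$.

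If another selection matrix $\boldsymbol\Pi'$ had this property, then $(\boldsymbol\Pi-\boldsymbol\Pi')\mathbf O\in\mathrm{col}(\mathbf D)$. The matrix $\boldsymbol\Pi-\boldsymbol\Pi'$ has a nonzero column with at least $r-2\ge p$ zero entries. That column is not in $\mathrm{col}(\mathbf D)$, because any $p$ rows of $\mathbf D$ are linearly independent. The condition therefore confines $\mathbf O$ to a proper linear subspace.

This has probability zero, since $\mathbf O$ has a density and is independent of the covariates. There are only finitely many lists and selection matrices, so $\boldsymbol\Pi$ is almost surely unique. The responses are $\mathbf D\boldsymbol\beta+\boldsymbol\Pi\mathbf O$. Thus $S$ and $S_0$ are the same measurable function of two pairs with the same law. □

**Proof of Theorem 4.** Here $\boldsymbol\beta_n=\boldsymbol\beta$ and $\mathbf V=\sigma^2\boldsymbol\Gamma^{-1}$. The limits (A.1) do not use Condition (C.3), so $\boldsymbol\Delta_S-\mathbf T(S)\xrightarrow{P}\mathbf 0$. Every list satisfies

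$$\hat e_i=\epsilon_i-\mathbf X_i^T\mathbf T/\sqrt r. \tag{A.6}$$

(a) By symmetry it suffices to treat the upper endpoint. Choose $L$ with $P(\|\mathbf X\|\le L)>0$. Let $F$ be the event that some position has $\|\mathbf X_i\|\le L$ and $\hat e_i>b+r^{-1/2}$. This event is determined by $R$. By (A.6) it implies $\|\mathbf T\|>1/L$, so its probability under the rule tends to zero.

Now consider $S_0$, and fix a small $\eta>0$. By the tail assumption and continuity of the error law, there is $t_r\le r^{-1/2}$ such that

$$B_i=\{\|\mathbf X_i\|\le L,\ \epsilon_i>b-t_r\}$$

has probability $\eta/r$. Let $U=\{\mathbf t:t_1<-3,\ \|(t_2,\dots,t_p)\|<1/L\}$, and let $\pi_0>0$ be its $N(\mathbf 0,\mathbf V)$ probability. The first component of $\mathbf X_i$ is 1, so $B_i\cap\{\mathbf T\in U\}\subset F$.

Given $B_1$, the first record is bounded and $\mathbf T$ still converges in law to $N(\mathbf 0,\mathbf V)$. Bonferroni's inequality gives

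$$\mathbb P(F)\ge r\,\mathbb P(B_1,\mathbf T\in U)-\tfrac12r^2(\eta/r)^2=\eta\pi_0-\eta^2/2+o(1).$$

The limit is positive for small $\eta$, which proves (a).

(b) Define

$$\mathcal C(R)=\{\mathbf t:\ a\le\hat e_i+\mathbf X_i^T\mathbf t/\sqrt r\le b\ \text{ for all }i\}.$$

By (A.6), this set contains $\mathbf T$ under every rule. We claim that its diameter tends to zero in $\mathbb P$-probability.

Since $\boldsymbol\Gamma$ is positive definite, the support of $\mathbf X$ contains linearly independent points $\mathbf x_1,\dots,\mathbf x_p$. Choose $\eta>0$ such that $\max_j|\mathbf x_j^T\mathbf v|\ge2\eta\|\mathbf v\|$ for all $\mathbf v$, and fix $\delta>0$. By the tail assumptions, with probability tending to one the $\eta$-ball around each $\mathbf x_j$ contains the covariates of two records of $S_0$, one with $\epsilon>b-\delta/\sqrt r$ and one with $\epsilon<a+\delta/\sqrt r$. Every $\mathbf v\in\mathcal C(R)-\mathbf T$ then satisfies $|\mathbf x_j^T\mathbf v|\le\delta+\eta\|\mathbf v\|$ for all $j$. Hence $\|\mathbf v\|\le\delta/\eta$, which proves the claim.

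Let $U$ be an open set, and let $F$ be the event that the $\delta$-neighborhood of $\mathcal C(R)$ lies in $U$. This event is determined by $R$. By the claim and (A.1), $\liminf\mathbb P(F)$ is at least the $N(\mathbf 0,\mathbf V)$ probability of $\{\mathbf t:\mathrm{dist}(\mathbf t,U^c)>2\delta\}$. Under any rule, $F$ implies $\boldsymbol\Delta_S\in U$ outside an event of vanishing probability. Letting $\delta\downarrow0$ gives

$$\liminf\{P(\boldsymbol\Delta_S\in U)+D(S)\}\ge\int_U\varphi_{\mathbf V}(\mathbf t)\,d\mathbf t .$$

If $D(S)\to0$, the portmanteau theorem gives $\boldsymbol\Delta_S\xrightarrow{d}N(\mathbf 0,\mathbf V)$. If $\boldsymbol\Delta_S\xrightarrow{P}\mathbf 0$, take $U$ to be the complement of an arbitrarily small closed ball around the origin. This gives $D(S)\to1$. □

## References

Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics*, *10*, 647–671.

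Bischoff, W., & Miller, F. (2006). Optimal designs which are efficient for lack of fit tests. *The Annals of Statistics*, *34*, 2015–2025.

Burridge, J. (2003). Information preserving statistical obfuscation. *Statistics and Computing*, *13*, 321–327.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics*, *37*, 271–288.

Fuller, W. A. (2009). Some design properties of a rejective sampling procedure. *Biometrika*, *96*, 933–944.

Han, Y., Ma, P., Ren, H., & Wang, Z. (2023). Model checking in large-scale data set via structure-adaptive-sampling. *Statistica Sinica*, *33*, 303–329.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, *6*, 695–709.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

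Lehmann, E. L., & Romano, J. P. (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer, New York.

Maalouf, A., Jubran, I., & Feldman, D. (2019). Fast and accurate least-mean-squares solvers. *Advances in Neural Information Processing Systems*, *32*.

Morgan, K. L., & Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *The Annals of Statistics*, *40*, 1263–1282.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, *30*, 391–421.

Rubin, D. B. (1987). Comment on "The calculation of posterior distributions by data augmentation". *Journal of the American Statistical Association*, *82*, 543–546.

Rudelson, M., & Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, *2015*, 9594–9617.

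Sarfati, R., & Vilfort, V. (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

Wang, D., Wang, H., & Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Yang, M., & Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, *114*, 393–405.

Wang, H., Zhu, R., & Ma, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, *113*, 829–844.

Wang, Y., & Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *The Annals of Statistics*, *50*, 3439–3465.

Yu, J., Wang, H., Ai, M., & Zhang, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association*, *117*, 265–276.

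Zhang, H., & Wang, H. (2021). Distributed subdata selection for big data via sampling-based approach. *Computational Statistics & Data Analysis*, *153*, 107072.
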